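# The Depth Gain in PAC-Bayesian Bounds for ReLU Networks on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian bounds based on the Herbst argument control the negative log-likelihood of a Bayesian neural network by its input gradients, and they have been used to argue that depth improves generalization. However, they come without lower bounds. We determine how far they can be improved for bias-free ReLU networks with $L$ hidden layers of width $n$ and a centered Gaussian prior. The data are a balanced sample of size $m$ from suitably normalized Gaussian classes of effective dimension at least $n$.

Let $\tau$ be the root-mean-square input gradient of a logit under the prior, and let $K\ge1$ bound the order-two Rényi divergence of the posterior. For two classes and $K+\log n\le c\min\{n/L,m\}$, the generalization gap is at most of order $\tau\sqrt{K/m}\,(1/L+\sqrt{K/n})$. This order is attained when one class is standard Gaussian. In that case the gradient rate $\tau\sqrt{K/m}$ can be improved by a factor of order $\min\{L,\sqrt{n/K}\}$ and no more. At larger depths, up to $L=n$, the lower bound acquires a factor $\exp(c\sqrt{KL/n})$.

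## 1 Introduction

Bayesian neural networks are usually trained with the negative log-likelihood (NLL), which is unbounded and therefore outside the scope of classical PAC-Bayesian bounds. The paper *PAC-Bayesian Neural Network Bounds*, cited below as PBNN, proposed to treat this loss by applying the Gaussian log-Sobolev inequality to the data. The resulting complexity term measures input gradients under the prior. PBNN observed that these gradients shrink as layers are added, and concluded that deep networks have tighter bounds.

For ReLU networks, the decay of the mean squared gradient is an effect of scale. Multiplying the output by a constant undoes it. This leaves two questions. Does depth tighten the bound when the gradient scale $\tau$ is held fixed? If so, by how much?

In this work we answer both for the bias-free networks and balanced Gaussian samples of Section 3. We measure a posterior by its Rényi divergence $K$, and first assume that $K+\log n$ is small compared with $n/L$ and with the number of examples per class. Our bound then has two terms. The first is smaller than the gradient rate by a factor $L$, because the network draws the directions of its features together. The second comes from the lengths of the features, whose fluctuations survive at every depth. For factorized Gaussian posteriors whose variances do not exceed the prior variance, the same bound holds with the KL-divergence.

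We also construct posteriors that attain each term, for two classes one of which is standard Gaussian. The second construction shows that the restriction $KL\lesssim n$ is necessary. The main tool for the upper bound is a geometric result: a random ReLU network maps up to $cn/L$ inputs from one class to directions that form a nearly regular simplex, in the sense of the operator norm.

## 2 Related Work

Input-gradient bounds were introduced in PBNN and developed by Adi et al. (2020) and Gat et al. (2022). Casado et al. (2024) average the input gradient over the posterior, under an assumption on the cumulant generating function. Haddouche et al. (2025) use Poincaré inequalities and gradients with respect to the weights. These results apply to much more general models than ours, but do not identify the worst-case gap of a given architecture. Our work differs in two respects: (1) our bound decreases with depth when the prior gradient is fixed; (2) it has a matching lower bound.

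PAC-Bayesian bounds with Rényi and related divergences are due to Bégin et al. (2016) and Alquier & Guedj (2018). We use their change of measure. Our lower bounds use the replace-one identity from stability theory (Bousquet & Elisseeff, 2002).

The alignment of features in deep ReLU networks is well known. Cho & Saul (2009) computed the infinite-width correlation map, and Hayou et al. (2019) showed that angles decay as $1/L$. This already suggests a factor $1/L$ at infinite width. At finite width, Buchanan et al. (2021) control pairwise angles by martingale methods, and Jakub & Nica (2024) describe their fluctuations. The former is the closest precedent for our proof. We need operator-norm control of many inputs at once, because a posterior can exploit the leading direction of the features.

Such control is known for kernel matrices (El Karoui, 2010) and at fixed depth (Fan & Wang, 2020). We follow their idea of linearizing the kernel, and allow the depth to grow linearly with the width. The role of the depth-to-width ratio was established by Hanin & Nica (2020). Its product with the number of inputs appears in Hanin & Zlokapa (2023) for linear networks.

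## 3 Background

We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_r$ for the Euclidean, operator, Frobenius and $L^r$ norms. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Model.** The network has $L\ge1$ hidden layers of width $n$, no biases, activation $\phi(z)=\max(z,0)$, and $k\ge2$ outputs. The prior $p$ is $\mathcal N(0,\sigma_p^2I)$. After dividing the weights by $\sigma_p$, homogeneity lets us write the logits as

$$
h_0=\frac{x}{\sqrt d},\qquad h_l=\sqrt{\tfrac2n}\,\phi(W_lh_{l-1}),\qquad f=\tau Vh_L,\qquad \tau^2=\sigma_p^{2(L+1)}d\Big(\frac n2\Big)^L. \tag{1}
$$

The entries of $w=(W_1,\dots,W_L,V)$ are standard Gaussian under $p$. By the sign symmetry of the rows, each layer preserves the mean square of a directional derivative. Hence $\mathbb E_p|\nabla_xf_y|^2=\tau^2$. The loss is $\ell(w,x,y)=-f_y+\log\sum_je^{f_j}$, with risk $L_D(w)$ and empirical risk $L_S(w)$.

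**Assumption A.** *The classes are equiprobable, and $x\mid y\sim\mathcal N(\mu_y,\Sigma_y)$ in $\mathbb R^d$, with $\operatorname{tr}\Sigma_y=d$, $\|\Sigma_y\|\le d/n$ and $|\mu_y|^2\le d$. The sample $S$ consists of $m/k$ independent points from each class.*

For identity covariance, the condition on $\Sigma_y$ says that $d\ge n$. We fix the class counts because their fluctuations produce a gap even for constant logits, which no input gradient detects.

**The gradient rate.** For identity covariance, under a balance condition on the loss, Gat et al. (2022) turn the Herbst argument into the following bound on the gap, for $0<\lambda\le m$:

$$
\frac1\lambda\Big[\log\mathbb E_{w\sim p}\exp\Big(\frac{\lambda^2}{2m}e^{L_D(w)}\,\mathbb E_D|\nabla_x\ell|^2\Big)+KL(q\|p)+\log\frac1\delta\Big]. \tag{2}
$$

For two classes, the symmetry $V\mapsto-V$ gives $\mathbb E_p|\nabla_x\ell|^2\ge\tau^2/2$. By Jensen's inequality, (2) is at least $\tau\sqrt{KL(q\|p)/m}$ for every $\lambda$. This is the rate with which we compare.

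**Divergence.** We use $\mathrm D_2(q\|p)=\log\mathbb E_p(dq/dp)^2$, which is at least $KL(q\|p)$. Some strengthening of the KL-divergence is needed to bound the mean NLL of *all* posteriors when $L\ge2$.

To see this, choose $w$ for which $\max_jf_j-f_y$ is nonconstant on some class. The gap of this function is positive with positive probability. For such a sample, consider $(1-\alpha)p+\alpha\mathcal N(sw,I)$ with $\alpha=|sw|^{-2}$. Its KL-divergence is at most $1/2$, while homogeneity makes its NLL gap grow as $s^{L-1}$ when $s\to\infty$.

## 4 PAC-Bayesian Bounds for Deep ReLU Networks

Our main bound applies in the range

$$
K+\log n\le c\min\{n/L,\ m/k\}. \tag{3}
$$

**Theorem 1.** *Let Assumption A hold and let $\delta\in(0,1]$. With probability at least $1-\delta$ over $S$, every posterior $q$ for which $K=\mathrm D_2(q\|p)+\log(e/\delta)$ satisfies (3) obeys*

$$
\mathbb E_q[L_D(w)]\le\mathbb E_q[L_S(w)]+\varepsilon(K),\qquad
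\varepsilon(K)=C\tau\sqrt{\frac{K\log k}{m}}\left(\frac1L+\sqrt{\frac Kn}\right). \tag{4}
$$

The posterior may change all the layers, and $\sigma_p$ is arbitrary. The factor $\tau$ contains the gradient decay observed in PBNN. The factor in parentheses is an additional gain, which comes from the following description of the features.

**Theorem 2.** *Let $x_1,\dots,x_N$ be independent points from one class satisfying Assumption A, where $\max\{2,\log n\}\le N\le cn/L$. Write $h_L(x_i)=\rho_iu_i$ with $\rho_i\ge0$ and $|u_i|=1$, and let $\bar\rho$ be the average of the $\rho_i$. There is a deterministic $t_L\in[cL^{-2},CL^{-2}]$ such that, with probability at least $1-e^{-N}$ over the inputs and the prior:*

*(a) for every unit vector $a\in\mathbb R^N$ with $\sum_ia_i=0$,*
$$\Big|\,\big|\textstyle\sum_ia_iu_i\big|^2-t_L\Big|\le Ct_L\sqrt{NL/n}\le t_L/4;$$

*(b) all $\rho_i$ lie in $[1/2,2]$, and $\sum_i(\rho_i-\bar\rho)^2\le CN/n$.*

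The proof has three steps. First, we introduce a matrix norm that is submultiplicative under entrywise products and treats the common direction of the features separately. In this norm the Gram matrix can be expanded like a scalar.

Second, we show that its relative deviation from a regular simplex satisfies a contracting recursion with martingale noise. Each layer contributes noise of size $\sqrt{N/n}$, and cancellation keeps the total at $\sqrt{NL/n}$.

Third, we split the sample into blocks of size about $K+\log n$. Theorem 2 controls each block, and a change of measure gives (4). Full proofs are in Sections 8.2 and 8.3 of the Appendix.

## 5 Application to Bayesian Neural Networks

PBNN learns a separate mean and variance for each weight, following Blundell et al. (2015). Theorem 1 gives a KL bound for such posteriors when the variances do not exceed that of the prior. It also gives a KL bound for most draws from an arbitrary posterior.

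**Corollary 1.** *On the event of Theorem 1, the following hold for every $q$, with $K_q=KL(q\|p)+\log(e/\delta)$.*

*(a) If $q$ is a factorized Gaussian with variances at most those of $p$, and $2K_q$ satisfies (3), then $\mathbb E_q[L_D-L_S]\le\varepsilon(2K_q)$.*

*(b) If $\eta\in(0,1)$ and $2K_q/\eta$ satisfies (3), then $L_D(w)-L_S(w)\le\varepsilon(2K_q/\eta)$ with $q$-probability at least $1-\eta$.*

The proof is in Section 8.4.

## 6 Lower Bounds

Define the worst gap at divergence $K$, and its mean, by

$$
\Gamma_S(K)=\sup_{\mathrm D_2(q\|p)\le K}\mathbb E_q[L_D(w)-L_S(w)],\qquad \Gamma(K)=\mathbb E_S\,\Gamma_S(K).
$$

Since $KL\le\mathrm D_2$, lower bounds on these quantities also constrain KL-based bounds.

**Theorem 3.** *Let Assumption A hold with $k=2$, and let the first class be $\mathcal N(0,I_d)$. Suppose that $L\le n$ and $1\le K\le c\min\{n,m\}$. For every $\sigma_p>0$,*

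$$
c\tau\sqrt{\frac Km}\left(\frac1L+\sqrt{\frac Kn}\,e^{c\sqrt{KL/n}}\right)\le\Gamma(K)\le C\tau\sqrt{\frac{Kn}{m}}\,e^{C\sqrt{KL/n}}. \tag{5}
$$

*If (3) also holds, then $c\,\varepsilon(K)\le\Gamma(K)\le C\varepsilon(K)$, and $\Gamma_S(K)\ge c\,\varepsilon(K)$ with probability at least $c$.*

Two posteriors give the lower bound. The first shifts the output layer along the sampling error of the features, and attains the term $1/L$. The second shifts the first layer so that training points have slightly shorter features than test points. Homogeneity carries this difference through the later layers, which the posterior uses to amplify it. Section 8.5 has the details.

**Effect of depth.** For $K\ge\log n$, Theorem 3 gives three regimes.

| Depth | $\Gamma(K)$ divided by $\tau\sqrt{K/m}$ |
|---|---|
| $L\le\sqrt{n/K}$ | $\Theta(1/L)$ |
| $\sqrt{n/K}\le L\le cn/K$ | $\Theta(\sqrt{K/n})$ |
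| $cn/K\le L\le n$ | at least $c\sqrt{K/n}\,e^{c\sqrt{KL/n}}$ |

At a fixed gradient scale, depth first helps, then stops helping, and eventually hurts. The last row shows that (4) cannot be extended to unbounded values of $KL/n$. The upper bound in (5) shows that the exponent $\sqrt{KL/n}$ has the right order once it exceeds $C\log n$.

## 7 Discussion and Future Work

For the two-class model of Theorem 3, we determined the optimal PAC-Bayesian gap up to constants throughout the range (3). Depth tightens the bound even when input gradients do not decay. The gain is of order $\min\{L,\sqrt{n/K}\}$.

The gain requires a divergence smaller than the width. PBNN reports KL-divergences of several thousand at width 300, so its experiments lie outside this range. We also compare networks at equal divergence, and a deeper network may need more divergence to fit the data. Finally, our extremal posteriors are not factorized. The optimal gap for factorized posteriors, and for networks with biases, is left open.

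## 8 Appendix

### 8.1 Preliminaries

The small constants in the hypotheses are chosen after the other constants in each proof.

**Concentration.** For a standard Gaussian vector $g$, a locally Lipschitz function $F$, and $r\ge2$, Pisier (1986) gives

$$
\|F(g)-\mathbb EF(g)\|_r\le C\sqrt r\,\big\||\nabla F(g)|\big\|_r. \tag{6}
$$

Call a random variable $\kappa$-*regular* if it is an average of $n$ independent centered variables, each with $L^r$ norm at most $\kappa r$ for all $r\ge2$. Its moment generating function is at most $e^{C\lambda^2\kappa^2/n}$ for $|\lambda|\le cn/\kappa$ (Vershynin, 2018, Proposition 2.7.1).

Suppose that $\Delta_l$ is an adapted sequence and that each term is $\kappa_l$-regular given the past, with $\kappa_l$ deterministic. For $N\le cn$, Chernoff's bound with $\lambda=(Nn/\sum\kappa_l^2)^{1/2}$ gives

$$
\mathbb P\Big(\big|\textstyle\sum_l\Delta_l\big|>C\sqrt{(N/n)\sum_l\kappa_l^2}\Big)\le2e^{-10N}. \tag{7}
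$$

**A matrix norm.** Let $\mathbf 1\in\mathbb R^N$ be the all-ones vector, $J=\mathbf 1\mathbf 1^\top$, $P=I-J/N$ and $\bar a=\mathbf 1/N$. For an $N\times N$ matrix $A$, define

$$
\|A\|_*=\inf\big\{|s|+|e|+|e'|+\|M\|:\ A=sJ+e\mathbf 1^\top+\mathbf 1e'^\top+M\big\}.
$$

For the entrywise product,

$$
\|A\circ A'\|_*\le\|A\|_*\|A'\|_*. \tag{8}
$$

It suffices to check this on the four kinds of summands. The matrix $J$ is the unit. Up to transposition, the other products are

- $(e\circ e')\mathbf 1^\top$, with $|e\circ e'|\le|e||e'|$;
- $ee'^\top$, with operator norm $|e||e'|$;
- $\operatorname{diag}(e)M$, with operator norm at most $|e|\|M\|$;
- $M\circ M'$, which is a submatrix of $M\otimes M'$.

By (8), entrywise power series can be estimated term by term. We write $O_*(s)$ for a matrix with $\|\cdot\|_*\le Cs$.

Let $\mathcal A=\{a:|a|\le1,\ |\mathbf 1^\top a|\le1\}$. It contains $\bar a$, the coordinate vectors, and the unit vectors orthogonal to $\mathbf 1$. We have

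$$
\sup_{a,b\in\mathcal A}|a^\top Ab|\le\|A\|_*\le4\sup_{a,b\in\mathcal A}|a^\top Ab|. \tag{9}
$$

The first inequality is immediate. For the second, take $s=\bar a^\top A\bar a$, $e=PA\bar a$, $e'=PA^\top\bar a$ and $M=PAP$. The symmetric convex body $\mathcal A$ has a $1/4$-net in its own norm with at most $9^N$ points. Restricting the supremum to this net loses at most a factor 2.

### 8.2 The Geometry of the Features - Proof

We begin with a single neuron.

**Lemma 1.** *Let $u_1,\dots,u_N$ be unit vectors, $N\ge2$, and put $R_{ij}=1-\langle u_i,u_j\rangle$. Suppose that $R=t(J-I+B)$ with $0<t\le1$ and $\|B\|_*\le1/4$. Let $z_i=\langle g,u_i\rangle$ for a standard Gaussian $g$. Then, for $a,b\in\mathcal A$ and $r\ge2$,*

$$
\Big\|\sum_{i,j}a_ib_j\big(\phi(z_i)-\phi(z_j)\big)^2\Big\|_r\le Crt,\qquad
\Big\|\sum_ia_i\phi(z_i)^2\Big\|_r\le Cr\big(|\mathbf 1^\top a|+\sqrt t\big).
$$

*Proof.* Let $\bar u$ be the average of the $u_i$, and choose a unit vector $\omega$ with $\bar u=|\bar u|\omega$. Decompose

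$$u_i=\bar u+\beta_i\omega+u_i^\perp,\qquad u_i^\perp\perp\omega.$$

The Gram matrix of the vectors $u_i-\bar u$ is $-PRP$, whose operator norm is at most $\|R\|_*\le3t$. Therefore $|\beta|^2\le3t$, and the Gram matrix of the $u_i^\perp$ has norm at most $3t$. Moreover, the vector $|\bar u|\beta=-PR\bar a$ has length at most $3t$.

Put $\theta_i=|u_i^\perp|$ and $\theta_*^2=1-|\bar u|^2=\bar a^\top R\bar a\in[t/4,2t]$. Since $\theta_*^2-\theta_i^2=2|\bar u|\beta_i+\beta_i^2$,

$$
|\theta-\theta_*\mathbf 1|\le9t/\theta_*\le C\sqrt t. \tag{10}
$$

Set $\xi=\langle g,\omega\rangle$, $\bar z=|\bar u|\xi$ and $\eta_i=z_i-\bar z$. The function $\psi(s)=\phi(\bar z+s)-\phi(\bar z)$ is 1-Lipschitz and vanishes at zero. We claim that

$$
\Big\|\sum_ia_i\psi(\eta_i)^j\Big\|_r\le C(rt)^{j/2},\qquad j=1,2. \tag{11}
$$

Condition on $\xi$. The gradient of the sum in the remaining Gaussian coordinates has length at most $C\sqrt t\,(\sum_ia_i^2|\eta_i|^{2j-2})^{1/2}$. Also $\|\eta_i\|_r\le C\sqrt{rt}$. Applying (6) conditionally and then integrating over $\xi$ bounds the deviation from the conditional mean by $C(rt)^{j/2}$ in $L^r$.

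The conditional mean is $\mathbb E_Z\sum_ia_i\psi(\beta_i\xi+\theta_iZ)^j$, where $Z$ is a standard Gaussian scalar. Replace each argument by $\theta_*Z$. By (10), the vector of changes has length at most $C\sqrt t(|\xi|+|Z|)$, and every argument obeys the same bound. By Cauchy–Schwarz, the mean changes by at most $Ct^{j/2}(1+|\xi|)^j$. After the replacement it equals $(\mathbf 1^\top a)\mathbb E_Z\psi(\theta_*Z)^j$, which is at most $Ct^{j/2}$ in absolute value. This proves (11).

Finally, substitute $\phi(z_i)=\phi(\bar z)+\psi(\eta_i)$ in the two expressions of the lemma. Expanding the squares and applying (11) and Cauchy–Schwarz gives both bounds. $\square$

*Proof of Theorem 2.* Put $\epsilon=\sqrt{N/n}$. Let $R_l$ be the matrix $R$ of Lemma 1 for the normalized features at layer $l$. Functions of matrices and vectors act entrywise.

**The deterministic recursion.** For standard Gaussians $z,z'$ with correlation $1-t$, the formula of Cho & Saul (2009) reads

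$$
\mathbb E\big(\phi(z)-\phi(z')\big)^2=F(t):=t-\frac2\pi\int_0^t\arcsin\sqrt{s/2}\,ds=t-t^{3/2}\Phi(t).
$$

The power series $\Phi$ has positive coefficients and radius of convergence 2. On $[0,1]$ it lies between $2\sqrt2/(3\pi)$ and $1/\pi$.

Let $\nu=|\mu_y|^2/d$, $t_0=1/(1+\nu)\in[1/2,1]$ and $t_{l+1}=F(t_l)$. The increments of $t_l^{-1/2}$ lie in $[c,C]$, so $t_l\asymp(l+1)^{-2}$. Put $\chi_l=t_lF'(t_l)/F(t_l)$. On $(0,1]$ we have $t/2\le F(t)\le t$, $F'(t)>0$ and $F(t)-tF'(t)\ge\Phi(0)t^{3/2}/2$. Hence

$$0<\chi_l\le1-c\sqrt{t_l}.$$

Define $B_l$ by $R_l=t_l(J-I+B_l)$. Its diagonal is zero. The function $s\mapsto(1+s)^{3/2}\Phi(t_l(1+s))$ is analytic and uniformly bounded on the complex disk $|s|\le1/2$. If $\|B_l\|_*\le1/4$, Cauchy's estimates and (8) give

$$
F(R_l)/t_{l+1}=J-I+\chi_lB_l+O_*\big((1-\chi_l)\|B_l\|_*^2\big). \tag{12}
$$

**The input layer.** The Gram matrix of the $h_0(x_i)$ is

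$$
\nu J+I+e\mathbf 1^\top+\mathbf 1e^\top+M,\qquad M=\sum_s\frac{\lambda_s}{d}(g_sg_s^\top-I).
$$

Here the $\lambda_s$ are the eigenvalues of $\Sigma_y$, and the $g_s$ are independent standard Gaussian vectors in $\mathbb R^N$. The coordinates of $e$ are independent centered Gaussians of variance at most $1/n$.

The weights $\lambda_s/d$ sum to one and are at most $1/n$. Apply Bernstein's inequality to $a^\top Mb$, $\sum_ia_iM_{ii}$ and $a^\top e$ over Euclidean nets. With probability at least $1-e^{-N}/2$, this gives

$$\|M\|+|(M_{ii})_i|+|e|\le C\epsilon.$$

On this event the vector of squared input lengths is within $C\epsilon$ of $(1+\nu)\mathbf 1$. Normalizing the Gram matrix and using (8) gives $\|B_0\|_*\le C\epsilon$.

**The noise in one layer.** Let $T$ be the first layer at which a feature vanishes or $\|B_l\|_*>1/4$. Fix $l<\min\{T,L\}$ and condition on the inputs and the first $l$ layers. Let $u_i$ be the current unit features, and put

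$$
\tilde u_i=\sqrt{2/n}\,\phi(W_{l+1}u_i),\qquad X_{ij}=\tfrac12|\tilde u_i-\tilde u_j|^2,\qquad Y_i=|\tilde u_i|^2.
$$

Define the centered quantities

$$
\Xi_l=\frac{X-F(R_l)}{t_{l+1}},\qquad v_l=Y-\mathbf 1,\qquad U_l=v_l\mathbf 1^\top,\qquad
Z_l=\Xi_l-\frac{F(R_l)}{2t_{l+1}}\circ(U_l+U_l^\top).
$$

Set them to zero for $l\ge T$.

By Lemma 1, $a^\top\Xi_lb$ and $a^\top v_l$ are conditionally $C$-regular for $a,b\in\mathcal A$. If $a\perp\mathbf 1$, then $a^\top v_l$ is $C\sqrt{t_l}$-regular.

The variable $a^\top Z_lb$ is also $C$-regular. Indeed, $A=F(R_l)/t_{l+1}$ is determined by the past and satisfies $\|A\|_*\le C$ by (12). We have $a^\top(A\circ U_l)b=(a\circ Ab)^\top v_l$. By (9), the entries of $Ab$ and the sum $a^\top Ab$ are bounded by $C$, so $a\circ Ab\in C\mathcal A$. The transposed term is handled in the same way.

Apply (7) over the net of $\mathcal A$, over a Euclidean net of the unit ball of $\mathbf 1^\perp$, and to $\bar a$. We obtain, for all $l<L$,

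$$
\|\Xi_l\|_*+|\bar a^\top v_l|\le C\epsilon,\qquad |Pv_l|\le C\epsilon\sqrt{t_l},\qquad
\Big\|\sum_{j\le l}\Big(\prod_{i=j+1}^l\chi_i\Big)Z_j\Big\|_*\le C\epsilon\sqrt L. \tag{13}
$$

Since $\sum_lt_l\le C$, we also obtain

$$
\Big|P\sum_{l<L}v_l\Big|\le C\epsilon,\qquad \Big|\bar a^\top\sum_{l<L}v_l\Big|\le C\epsilon\sqrt L. \tag{14}
$$

There are at most $6L\cdot81^N$ applications of (7), and $L\le e^N$. Their total failure probability is at most $e^{-N}/2$. From now on, assume (13), (14) and the input event.

**Directions.** For $l<T$, (13) gives $Y_i\ge1/2$, so no feature vanishes at the next layer. Normalization gives the identity

$$
(R_{l+1})_{ij}=\frac{X_{ij}-\frac12(\sqrt{Y_i}-\sqrt{Y_j})^2}{\sqrt{Y_iY_j}}.
$$

By (13), $\|U_l\|_*\le C\epsilon$ and $\|U_l-U_l^\top\|_*\le2|Pv_l|\le C\epsilon\sqrt{t_l}$. Expanding by (8), the matrix with entries $(Y_iY_j)^{-1/2}$ equals $J-\frac12(U_l+U_l^\top)+O_*(\epsilon^2)$. The matrix with entries

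$$(\sqrt{Y_i}-\sqrt{Y_j})^2=(Y_i-Y_j)^2(\sqrt{Y_i}+\sqrt{Y_j})^{-2}$$

is $O_*(t_l\epsilon^2)$. Together with (12), this yields

$$
B_{l+1}=\chi_lB_l+Z_l+O_*\big(\epsilon^2+(1-\chi_l)\|B_l\|_*^2\big).
$$

We iterate this recursion. The sum $\sum_{j\le l}(1-\chi_j)\prod_{i=j+1}^l\chi_i$ telescopes and is at most one. Since $L\epsilon^2\le1$, (13) gives

$$
\|B_{l+1}\|_*\le C_1\epsilon\sqrt L+C_2\max_{j\le l}\|B_j\|_*^2.
$$

If $\epsilon\sqrt L$ is small enough, induction gives $\|B_l\|_*\le2C_1\epsilon\sqrt L\le1/4$ for all $l\le L$. In particular $T>L$. For a unit vector $a\perp\mathbf 1$, the final unit features satisfy

$$\big|\textstyle\sum_ia_iu_i\big|^2=-a^\top R_La=t_L(1-a^\top B_La).$$

This proves (a).

**Lengths.** The vector $(\log\rho_i^2)_i$ equals its value at the input plus $\sum_{l<L}\log(1+v_l)$. On $|s|\le C\epsilon$, the remainder $\log(1+s)-s$ is bounded by $C\epsilon^2$ and is $C\epsilon$-Lipschitz.

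The remainders therefore contribute at most $CL\epsilon^2$ to the average of this vector. By (13), they contribute at most $C\epsilon^2\sum_l\sqrt{t_l}\le C\epsilon^2\sqrt L\le C\epsilon$ to the length of its centered part. By (14), the average is within $C\epsilon\sqrt L$ of $\log(1+\nu)$, and the centered part has length at most $C\epsilon$. Exponentiating proves (b). $\square$

### 8.3 PAC-Bayesian Bounds for Deep ReLU Networks - Proof

*Proof.* Fix $K\ge1$ in the range (3). Put $r=2K$ and $N_0=\lceil3K+2\log n\rceil$. Draw an independent sample $S'$ with the same labels, and set

$$\Delta_i=\ell(w,x_i',y_i)-\ell(w,x_i,y_i).$$

Partition each class into blocks of between $N_0$ and $2N_0$ indices. Call a block $\mathcal B$ *good* if its $N=2|\mathcal B|$ points from $S$ and $S'$ satisfy the conclusions of Theorem 2. This event does not involve $V$ and is invariant under permutations of the points. We can write $L_D-L_S=G_1+G_2$, where

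$$
G_1=\mathbb E_{S'}\frac1m\sum_{i\text{ in good blocks}}\Delta_i,\qquad
G_2=\mathbb E_{S'}\frac1m\sum_{i\text{ in other blocks}}\Delta_i.
$$

Let $A_{\mathcal B}^2=|\mathcal B|^{-1}\sum_{i\in\mathcal B}\Delta_i^2$. Exchanging $x_i$ and $x_i'$ changes the sign of $\Delta_i$ and preserves goodness. Jensen's inequality, Khintchine's inequality and the triangle inequality in $L^{r/2}$ therefore give

$$
\|G_1\|_r\le\sqrt{\frac rm}\max_{\mathcal B}\|A_{\mathcal B}1_{\rm good}\|_r,\qquad
\|G_2\|_2\le\frac1{\sqrt m}\max_{\mathcal B}\|A_{\mathcal B}1_{\rm bad}\|_2. \tag{15}
$$

These norms are taken over the prior and the samples jointly.

**Good blocks.** Let $H$ have columns $H_i=h_L(x_i')-h_L(x_i)$, $i\in\mathcal B$. For the $N$ points of the block,

$$\rho_iu_i-\bar\rho\,\bar u=\rho_i(u_i-\bar u)+(\rho_i-\bar\rho)\bar u.$$

Theorem 2(a) controls the first summand and Theorem 2(b) controls the second. Hence

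$$
\|H\|\le C\big(L^{-1}+\sqrt{N/n}\big),\qquad \|H\|_F\le C\sqrt N\big(L^{-1}+n^{-1/2}\big).
$$

The NLL satisfies $|\Delta_i|\le2\tau|VH_i|_\infty$. The map $V\mapsto(\sum_i|VH_i|_\infty^2)^{1/2}$ has mean at most $C\sqrt{\log k}\,\|H\|_F$, and it is $\|H\|$-Lipschitz in the Frobenius norm. By (6) and $r\le N$,

$$
\|A_{\mathcal B}1_{\rm good}\|_r\le C\tau\sqrt{\log k}\,\big(L^{-1}+\sqrt{K/n}\big). \tag{16}
$$

**Bad blocks.** For a single input, each layer multiplies the squared length by an independent copy of $Y=\frac2n|\phi(g)|^2$, with $g\sim\mathcal N(0,I_n)$. Since $\mathbb EY^2=1+5/n$ and $L\le n$, we have $\mathbb E|h_L(x)|^4\le C$. Thus $\|A_{\mathcal B}\|_4\le C\tau\sqrt{\log k}$. By Hölder's inequality and Theorem 2,

$$
\|A_{\mathcal B}1_{\rm bad}\|_2\le C\tau\sqrt{\log k}\,e^{-N/4}\le C\tau\sqrt{\log k}\,e^{-3K/2}/n. \tag{17}
$$

**Change of measure.** If $\mathrm D_2(q\|p)\le K$, interpolation between $L^1(p)$ and $L^2(p)$ bounds the $L^{r/(r-1)}(p)$ norm of $dq/dp$ by $e^{K/r}$. For every $S$ and every such $q$,

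$$
\mathbb E_q|L_D-L_S|\le e^{1/2}\|G_1\|_{L^r(p)}+e^{K/2}\|G_2\|_{L^2(p)}. \tag{18}
$$

By Markov's inequality, with probability at least $1-2e^{-2K}$ the two norms on the right are at most $e\|G_1\|_r$ and $e^K\|G_2\|_2$. By (15)–(17), the right side is then at most $\varepsilon(K)$.

Take a union bound over the admissible integers $K\ge\log(e/\delta)$. The failure probabilities sum to at most $\delta$. Rounding $K$ up changes only the constants in (3) and (4). $\square$

The same estimates show that, in the range (3),

$$
\|\Gamma_S(K)\|_2\le C\varepsilon(K). \tag{19}
$$

### 8.4 Application to Bayesian Neural Networks - Proof

*Proof.* For a coordinate $\mathcal N(\mu,u)$ with $0<u\le1$ and prior $\mathcal N(0,1)$,

$$
\mathrm D_2=\frac{\mu^2}{2-u}-\frac12\log\big(u(2-u)\big),\qquad 2KL=\mu^2+u-1-\log u.
$$

Both variance terms and their first derivatives vanish at $u=1$. Their second derivatives are $\frac12(u^{-2}+(2-u)^{-2})$ and $u^{-2}$, and the first is the smaller. Hence $\mathrm D_2\le2KL$. Both divergences add over coordinates, which proves (a).

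For (b), put $K=K_q/\eta$ and $\Omega=\{w:L_D(w)-L_S(w)>\varepsilon(2K)\}$. If $p(\Omega)\ge e^{-K}$, then $p(\cdot\mid\Omega)$ has $\mathrm D_2\le K$ and violates Theorem 1. So $p(\Omega)<e^{-K}$. The data-processing inequality gives $q(\Omega)\le(KL(q\|p)+\log2)/K\le\eta$. $\square$

### 8.5 Lower Bounds - Proof

*Proof.* Both posteriors below depend only on the $m_1=m/2$ examples $x_1,\dots,x_{m_1}$ of class 1. The expected gap on class 2 is therefore zero, and it suffices to bound the expected gap on class 1. On that class the loss is $\operatorname{sp}(f_2-f_1)$, where $\operatorname{sp}(s)=\log(1+e^s)$. The hypothesis on $K$ forces $n$, $m$ and $d\ge n$ to exceed a large constant.

**First posterior.** Suppose that $L\le cn/\log n$. Draw the hidden weights from the prior and condition on them. Let $\bar h=\mathbb E[h_L(x)\mid y=1]$, and let $h^\perp(x)$ be the projection of $h_L(x)$ orthogonal to $\bar h$. Then $\mathbb E_xh^\perp(x)=0$. Put $e(x)=h^\perp(x)/|h^\perp(x)|$, with value zero when the denominator vanishes.

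Draw independent auxiliary points $x_i'$ from class 1. Draw $V$ from the prior and add to its second row the vector

$$
b=-\Pi\Big(\beta\sum_{i=1}^{m_1}\big(e(x_i)-e(x_i')\big)\Big),\qquad \beta=\frac1{40}\sqrt{\frac K{m_1}},
$$

where $\Pi$ is the projection onto the centered ball of radius $\sqrt K$. A Gaussian shift by $b$ has $e^{\mathrm D_2}=e^{|b|^2}$, and $e^{\mathrm D_2}$ is convex in the posterior. So this posterior has $\mathrm D_2\le K$.

Since $b\perp\bar h$, the loss at $x$, averaged over the draw of $V$, is $\ell_x(\langle b,h^\perp(x)\rangle)$, where

$$\ell_x(s)=\mathbb E_Z\operatorname{sp}\big(\tau(s+\sqrt2\,|h_L(x)|Z)\big),\qquad Z\sim\mathcal N(0,1).$$

We have $0\le\ell_x'\le\tau$. For $s\ge-|h_L(x)|$ we also have $\ell_x'(s)\ge\frac\tau2\mathbb P(Z\ge1/\sqrt2)\ge\tau/9$.

Write $x=x_1$. Let $b''$ be obtained from $b$ by replacing $x_1$ with an independent copy $x''$. By exchangeability, the expected gap on class 1 is

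$$
\mathbb E\big[\ell_x(\langle b'',h^\perp(x)\rangle)-\ell_x(\langle b,h^\perp(x)\rangle)\big]. \tag{20}
$$

The vector $A=\beta\sum_{i\ge2}(e(x_i)-e(x_i'))$ is symmetric and independent of $(x,x_1',x'')$. Since $\mathbb E|A|^2\le K/800$, the event $|A|>\sqrt K/2$ has probability at most $1/200$. On that event, the integrand of (20) is at least $-2\tau\beta|h^\perp(x)|$, because $\Pi$ is 1-Lipschitz.

Outside that event, neither projection is active. The two arguments in (20) then differ by

$$\beta\langle e(x)-e(x''),h^\perp(x)\rangle\ge0,$$

and this quantity has mean $\beta\,\mathbb E_x|h^\perp(x)|$. If in addition $\langle A,h^\perp(x)\rangle\le0$, both arguments are at least $-2\beta|h^\perp(x)|\ge-|h_L(x)|$. Given $(x,x_1',x'')$, these two conditions on $A$ hold with probability at least $0.49$. Hence (20) is at least

$$\Big(\frac{0.49}{9}-\frac1{100}\Big)\tau\beta\,\mathbb E_x|h^\perp(x)|.$$

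Now average over the hidden weights. The vectors $h_L(x)$ and $\bar h$ have nonnegative entries, so their angle is at most $\pi/2$. Writing $h_L(x)=\rho u$, we get $|h^\perp(x)|\ge\rho\,\big|u-\bar h/|\bar h|\big|/\sqrt2$. On the event of Theorem 2 with $N=\lceil\log n\rceil$, the triangle inequality gives

$$|h^\perp(x_1)|+|h^\perp(x_2)|\ge\frac{|u_1-u_2|}{2\sqrt2}\ge\frac cL.$$

Thus $\mathbb E|h^\perp(x)|\ge c/L$, and

$$
\Gamma(K)\ge\frac{c\tau}{L}\sqrt{\frac Km}. \tag{21}
$$

**Second posterior.** Suppose that $L\ge2$. Let $\omega$ be the direction of $\sum_{i\le m_1}x_i$, and put

$$s=\sqrt{\frac K{3n}},\qquad \gamma=\frac16\sqrt{\frac K{nL}},\qquad o_2=\frac{\mathbf 1}{\sqrt n}\in\mathbb R^n.$$

Starting from a draw $(W_1^0,\dots,W_L^0,V^0)$ of the prior, define the weights as follows.

1. Subtract $s\omega$ from every row of $W_1^0$, and leave $W_2^0$ unchanged.
2. For $l=3,\dots,L$, set $W_l=W_l^0(I+\gamma\,o_{l-1}o_{l-1}^\top)$. Let $o_l$ be the direction of $\phi(W_lo_{l-1})$, or $o_2$ if that vector is zero.
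3. Add $\sqrt{K/3}\,o_L$ to the second row of $V^0$.

Given the previous layers, each layer has a deterministic Rényi divergence from its prior, so these divergences add. By the formula in Section 8.4, which holds for $u<2$,

$$
\mathrm D_2=\frac{2K}3-\frac{n(L-2)}2\log\big(1-(2\gamma+\gamma^2)^2\big)\le\frac{2K}3+9nL\gamma^2\le K.
$$

The layers after the second are independent of $(S,W_1,W_2)$. By homogeneity and the rotation invariance of $W_2$, the conditional law of $f_2-f_1$ given $h_1$ is that of $|h_1|M$, where the law of $M$ is fixed.

To bound $\mathbb EM$, take $|h_1|=1$ and put $\alpha_l=\langle o_l,h_l\rangle\ge0$. Then $\mathbb E\alpha_2=1/\sqrt\pi$. For $l\ge3$, condition on the previous layers and on $g=W_l^0o_{l-1}$. The conditional mean of $W_lh_{l-1}$ is $(1+\gamma)\alpha_{l-1}g$. Since $\phi$ is convex and $o_l$ has nonnegative entries,

$$
\mathbb E[\alpha_l\mid\text{previous layers}]\ge(1+\gamma)\,\alpha_{l-1}\,\mathbb E\sqrt Y,\qquad Y=\tfrac2n|\phi(g)|^2.
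$$

The inequality $\sqrt y\ge(3y-y^2)/2$ gives $\mathbb E\sqrt Y\ge1-5/(2n)$. Since $L\le n$,

$$
\mathbb EM=\tau\sqrt{K/3}\;\mathbb E\alpha_L\ge c\tau\sqrt K\,e^{\gamma L/2}. \tag{22}
$$

The mean loss given $h_1$ is $G(|h_1|)$, where $G(\rho)=\mathbb E\operatorname{sp}(\rho M)$. For $\rho\ge0$ we have $M(\operatorname{sp}'(\rho M)-\frac12)\ge0$, and hence

$$
G'(\rho)\ge\mathbb EM/2. \tag{23}
$$

It remains to compare $|h_1|$ on training and test points. We have

$$
|h_1(x)|=\frac{|x|}{\sqrt d}\;\varrho\Big(s\,\frac{\langle\omega,x\rangle}{|x|}\Big),\qquad \varrho(a)=\sqrt{\tfrac2n}\,|\phi(g-a\mathbf 1)|,
$$

where $g=W_1^0x/|x|$ is standard Gaussian and independent of $(x,\omega)$. The function $\varrho$ is nonincreasing, and its argument lies in $[-1,1]$. On this interval $-\varrho'(a)\ge Q/\varrho(-1)$ almost everywhere, where $Q=\frac2n\sum_j\phi(g_j-1)$ and $0/0=0$. By Cauchy–Schwarz and concavity of the square root,

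$$
-\frac{d}{da}\mathbb E\varrho(a)\ge\frac{(\mathbb E\sqrt Q)^2}{\mathbb E\varrho(-1)}\ge\frac{\big(\mathbb E\sqrt{2\phi(g_1-1)}\big)^2}{2}\ge c. \tag{24}
$$

Given a training point $x$, the vector $\omega$ is distributed as the direction of $\xi+x/\sqrt{m_1-1}$, with $\xi\sim\mathcal N(0,I_d)$. Given a test point, it is distributed as the direction of $\xi$. Couple the two cases by using the same $x$, $\xi$ and $g$.

Let $\xi_1$ and $\xi_\perp$ be the components of $\xi$ parallel and orthogonal to $x$. The cosine between $\omega$ and $x$ is

$$
\frac{\xi_1+t}{\sqrt{(\xi_1+t)^2+|\xi_\perp|^2}},
$$

with $t=0$ for the test point and $t=|x|/\sqrt{m_1-1}$ for the training point. Its derivative in $t$ is $|\xi_\perp|^2((\xi_1+t)^2+|\xi_\perp|^2)^{-3/2}\ge0$. So the training feature is never longer than the test feature.

With probability at least $1/2$, both $|x|$ and $|\xi_\perp|$ lie in $[\sqrt d/2,2\sqrt d]$ and $|\xi_1|\le2\sqrt d$. The derivative is then at least $c/\sqrt d$ between the two values of $t$, so the cosines differ by at least $c/\sqrt m$. Combining this with (22)–(24),

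$$
\Gamma(K)\ge c\,\mathbb EM\,\frac{s}{\sqrt m}\ge\frac{c\tau K}{\sqrt{nm}}\,e^{c\sqrt{KL/n}}. \tag{25}
$$

**Combining the two.** If $L=1$, the second term of the lower bound in (5) is at most a constant times the first, so (21) suffices. If $L>cn/\log n$, then $1/L\le C\sqrt{K/n}$, so (25) suffices. In all other cases both estimates apply. This proves the lower bound in (5).

**The upper bound in (5).** For $2\le r\le cn$, we have $\mathbb EY^{r/2}\le\mathbb Ee^{r(Y-1)/2}\le e^{Cr^2/n}$ and $\||h_0|\|_r\le C$. Hence each logit has $L^r$ norm at most $C\tau\sqrt r\,e^{CrL/n}$. Symmetrization and change of measure as in Section 8.3, now without splitting into good and bad blocks, give

$$\Gamma(K)\le\frac{C\tau r}{\sqrt m}\exp\Big(\frac Kr+\frac{CrL}{n}\Big).$$

Taking $r=2\sqrt{Kn/L}$ proves the claim.

Finally, under (3), the lower bound in (5) and the estimate (19) give $c\,\varepsilon(K)\le\Gamma(K)\le C\varepsilon(K)$. The Paley–Zygmund inequality, applied to the positive part of $\Gamma_S(K)$ and combined with (19), gives the statement in probability. $\square$
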